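\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\mPhi}{\boldsymbol{\Phi}}
\newcommand{\mLam}{\boldsymbol{\Lambda}}
\newcommand{\mGam}{\boldsymbol{\Gamma}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
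\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Higher Eigenvectors and the Heat Kernel\\ via Averaging Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first few eigenvectors of a graph Laplacian are the input to spectral clustering and spectral embedding. Doshi and Eun approximated the second one with two competing groups of random walkers, and pointed to the higher eigenvectors as the next target. In this paper we show that they can be obtained from independent walkers that average their labels whenever they meet. Consider any finite irreducible reversible Markov chain and $n$ walkers started in stationarity. We prove that, with high probability, the matrix of averaging weights accumulated by time $T$ is close \emph{in operator norm} to the heat kernel evaluated at the walkers' positions, once $n$ exceeds an effective dimension $d(T)$ by a factor polylogarithmic in $n$. Now let the $k$-th eigenvalue $\lambda$ be simple with relative gap $\delta$, and let each walker carry $k$ Gaussian labels. If $n\ge C\delta^{-2}d(1/\lambda)\log^6 n$, then after a time of order $\log n/(\delta\lambda)$ the orthonormalized labels give the $k$-th eigenvector with mean square error $O(d(1/\lambda)/(\delta^2n))$. Separated groups of eigenvalues are covered in the same way. All constants are universal, and $d(1/\lambda)$ can be far smaller than the number of nodes. We also prove two lower bounds, for bounded eigenvectors, on every estimator that sees only the starting positions and the meetings of independent walkers. On vertex-transitive graphs the threshold $d(1/\lambda)$ cannot be lowered, and on tori of dimension at least three our error rate is optimal for fixed $\delta$.
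\end{abstract}

\section{Introduction}\label{intro}
The eigenvectors belonging to the smallest eigenvalues of a graph Laplacian describe the large scale geometry of the graph. The second one, the Fiedler vector, suggests a cut into two parts. A partition into $k$ parts, or an embedding into several dimensions, calls for the first $k$ of them \cite{Luxburg}. When the graph can be accessed only by moving along its edges, one would like to obtain these vectors from random walks, as Markov Chain Monte Carlo obtains the first eigenvector.

Several lines of work bear on this problem. Decentralized orthogonal iteration \cite{KM} and gossip versions of Oja's method \cite{MMM} compute $k$ eigenvectors, and repeated averaging along random edges recovers two communities in suitable clustered graphs \cite{Becchetti}. These methods keep a state at every node. Spectral clustering oracles \cite{Gluch,Shen} use collisions of random walks and run in sublinear time and space. They assume that the graph splits into well separated expanders, and they launch walks from chosen nodes. The Feynman--Kac particle method of Caffarel, Del Moral and Gerber \cite{CDG} estimates higher eigenpairs with non-asymptotic bounds, within the span of test functions supplied by the user.

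Closest to our aim are systems in which an eigenvector emerges from encounters between walkers. Burdzy, Ho{\l}yst, Ingerman and March \cite{BHIM} observed in simulations that $k$ mutually annihilating species reproduce the $k$-th Laplacian eigenfunction of a long rectangle, and that this fails for shorter rectangles. Burdzy and Quastel \cite{BQ} proved a hydrodynamic limit for two species. Doshi and Eun \cite{DE} constructed two competing groups of walkers for any reversible chain, and showed that the fluid limit of their difference selects the Fiedler vector. In their analysis the graph is fixed while the number of walkers tends to infinity. They raised the possibility of reaching higher eigenvectors by interacting random walks.

In this paper we realize that possibility, with guarantees for a finite number of walkers. We keep one feature of \cite{BQ,DE}: an encounter has no net effect on the signed mass at a node, so the signed density evolves by the heat equation. In place of the two types we use real labels, and in place of killing we use averaging. The walkers then move independently, and the labels evolve by a product of random projections. Averaging among mobile agents is a familiar device for consensus \cite{SD}, and exchanges triggered by meetings of walkers have been used in decentralized learning \cite{YC}. We determine the spectral structure of this product. For stationary walkers on any finite irreducible reversible chain, our results are as follows.

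First, the product over $[0,T]$ approximates the heat kernel in operator norm when $n\gg d(T)\log^6 n$ (Theorem~\ref{heat}). Here $d(T)$ is a local count of the eigenvalues below $1/T$, with a soft cutoff. The record of who met whom therefore gives all the numbers $e^{-\lambda_kT}$ at once, up to a small additive error and with no gap assumption. Second, $k$ labels per walker give the $k$-th eigenvector, or the corresponding eigenspace, when there is a relative gap $\delta$ and $n\ge C\delta^{-2}d(1/\lambda_k)\log^6n$ (Theorem~\ref{eig}). The error bound contains no logarithm, and the only step that is not local is an orthonormalization of the labels. Third, on vertex-transitive graphs and for bounded eigenvectors, no method based on the meetings of independent walkers works with $1\ll n\ll d(1/\lambda_k)$ (Theorem~\ref{lower}).

These results cover the sparse regime, where almost every node is empty and the densities at individual nodes have no fluid limit. The main difficulty is that the labels are correlated with the positions of all the walkers. We address it with a Lyapunov function that controls the squared labels at meetings, together with a representation of the squared labels by a killed random walk.

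Section~\ref{prelim} fixes notation and introduces $d(T)$. Section~\ref{process} constructs the process and states the two main theorems. Section~\ref{analysis} analyzes the label dynamics and proves the heat kernel approximation, and Section~\ref{toeig} deduces the result on eigenvectors. Section~\ref{lowersec} gives the lower bounds and Section~\ref{conclusion} concludes. Two technical proofs and the concentration inequalities that we use are in the appendices.

\section{Preliminaries}\label{prelim}
\subsection{Basic notations}
Let $\mQ$ be the kernel (rate matrix) of an irreducible continuous time Markov chain on a set $\cN$ of $N\ge2$ nodes, reversible with respect to a distribution $\pi$. The main examples are the negatives of the combinatorial and random walk Laplacians of a connected weighted graph. The eigenvalues of $-\mQ$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and we put $\lambda_k=\infty$ for $k>N$. We choose right eigenvectors $\phi_1,\dots,\phi_N$ that are orthonormal for the norm $\|f\|_\pi^2=\sum_i\pi_if(i)^2$. The left eigenvectors have entries $\pi_i\phi_k(i)$.

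The letters $i,j$ denote nodes and $a,b$ denote walkers. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_k(\cdot)$ for the $k$-th largest singular value, and $\preceq$ for the positive semidefinite order. The vectors $\ve_a$ form the canonical basis of $\R^n$. The constants $C,c>0$ are universal and may change from line to line.

\subsection{The heat kernel and the effective dimension}
The \emph{heat kernel} and the \emph{effective dimension} at time $t$ are
\[
p_t(i,j)\triangleq\frac{[e^{t\mQ}]_{ij}}{\pi_j}=\sum_{k=1}^Ne^{-\lambda_kt}\phi_k(i)\phi_k(j),
\qquad
d(t)\triangleq\max_{i\in\cN}\sum_{k=1}^N\frac{\phi_k(i)^2}{1+\lambda_kt}.
\]
The second quantity is the analogue of the maximal degrees of freedom used in kernel approximation \cite{Bach}. Clearly $d(t)\ge1$, $d(t)$ is non-increasing, and $t\,d(t)$ is non-decreasing. Comparing the sums term by term gives, for all $i$ and $A\ge0$,
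\begin{equation}\label{dfacts}
p_t(i,i)\le d(t),\qquad \int_0^tp_s(i,i)\,ds\le2t\,d(t),\qquad \sum_{k:\,\lambda_kt\le A}\phi_k(i)^2\le(1+A)\,d(t).
\end{equation}
Averaging the last bound over $\pi$ shows that at most $(1+A)d(t)$ eigenvalues satisfy $\lambda_kt\le A$.

Let $t_{\rm hit}$ be the largest mean hitting time of a node from stationarity. It equals $\max_i\sum_{k\ge2}\phi_k(i)^2/\lambda_k$ \cite[Chapters 2--3]{AF}, and hence is at least $1/\lambda_2$. Thus for $k\ge2$,
\begin{equation}\label{hit}
d(1/\lambda_k)\le1+\lambda_kt_{\rm hit}\le2\lambda_kt_{\rm hit}.
\end{equation}
On a vertex-transitive graph the sum defining $d(t)$ does not depend on $i$, so $d(t)=\sum_k(1+\lambda_kt)^{-1}$. For example, on the $D$-dimensional discrete torus with $k\ge2$ and $D$ fixed, $d(1/\lambda_k)$ has order $1$ if $D=1$, order $\log N$ if $D=2$, and order $N^{1-2/D}$ if $D\ge3$.

\section{A multi-walk averaging process that tracks the heat kernel}\label{process}
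\subsection{The averaging process}
Consider $n\ge2$ walkers with positions $X(t)=(X^1(t),\dots,X^n(t))$. We make the following assumption throughout.
\begin{itemize}
\item[\textbf{A1:}] The walkers are independent Markov chains with kernel $\mQ$, each started from $\pi$.
\end{itemize}
We write $\E_x$ for expectation given $X(0)=x\in\cN^n$.

Each walker carries a real label. At time $0$ and after every jump, the walkers that share a node replace their labels by their average. For instance, if a walker with label $-2$ joins two walkers with label $4$, all three now have label $2$.

For $x\in\cN^n$, let $\mPi(x)$ be the orthogonal projection of $\R^n$ onto the vectors $\vw$ with $w_a=w_b$ whenever $x^a=x^b$. If $t_1<\dots<t_q$ are the jump times in $(s,t]$, the labels at time $t$ are obtained from those at time $s$ by applying
\[
\M(s,t)\triangleq\mPi(X(t_q))\cdots\mPi(X(t_1))\,\mPi(X(s)).
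\]
This matrix depends only on the meetings between walkers. It is doubly stochastic, has norm $1$, and satisfies $\M(s,u)=\M(t,u)\M(s,t)$ for $s\le t\le u$. Reversing time reverses the order of the symmetric factors, so by reversibility
\begin{equation}\label{reverse}
\big(X(0),X(t),\M(0,t)\big)\ \text{ has the same law as }\ \big(X(t),X(0),\M(0,t)^\top\big).
\end{equation}

\subsection{Approximation of the heat kernel}
Let $\mb H(T)$ be the $n\times n$ matrix with entries $H_{ba}(T)=p_T(X^a(0),X^b(T))/n$.

\begin{theorem}\label{heat}
There is a universal constant $C$ with the following property. Assume (A1), let $T>0$ and $\eta\in(0,1)$, and suppose that
\[
\varepsilon\triangleq C\log^3(n/\eta)\sqrt{\frac{d(T)}{n}}\le1 .
\]
Then, with probability at least $1-\eta$,
\[
\|\M(0,T)-\mb H(T)\|\le\varepsilon
\qquad\text{and}\qquad
\max_{1\le k\le n}\big|\sigma_k(\M(0,T))-e^{-\lambda_kT}\big|\le\varepsilon .
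\]
\end{theorem}

\subsection{Approximation of the eigenvectors}
Now give each walker $k$ labels, which are averaged separately. The initial labels are independent standard Gaussians, independent of the walks, and form an $n\times k$ matrix $\mW$. Let $\vu_1(t),\dots,\vu_k(t)$ be the result of applying the Gram--Schmidt procedure to the columns of $\M(0,t)\mW$, with $\vu_\ell(t)=\mb 0$ if column $\ell$ depends linearly on the earlier ones. A walker can compute its entries of these vectors from its own labels and the $k\times k$ Gram matrix of the columns. That matrix is the only global information used.

We compare $\vu_\ell(t)$ with the eigenvector sampled at the current positions,
\[
\vf_\ell(t)\triangleq n^{-1/2}\big(\phi_\ell(X^1(t)),\dots,\phi_\ell(X^n(t))\big)^\top .
\]
Thus $\sqrt n\,[\vu_k(t)]_a$ is walker $a$'s estimate of $\phi_k$ at the node where it stands. To obtain a vector on the whole graph, we let each node average the estimates of its visitors over a window $[t,t+\Theta]$:
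\[
\hat\phi_k(i)\triangleq\frac{\sum_a\int_t^{t+\Theta}\sqrt n\,[\vu_k(s)]_a\ind{X^a(s)=i}\,ds}{\sum_a\int_t^{t+\Theta}\ind{X^a(s)=i}\,ds},\qquad\text{with }0/0=0 .
\]

\begin{theorem}\label{eig}
There is a universal constant $C$ with the following property. Assume (A1). Let $1\le k_0<k\le N$, $\lambda=\lambda_k$ and $\delta\in(0,1]$ satisfy
\[
\lambda_{k_0+1}-\lambda_{k_0}\ge\delta\lambda,\qquad\lambda_{k+1}-\lambda_k\ge\delta\lambda .
\]
Suppose that
\begin{equation}\label{cond}
n\ge\frac{C\,d(1/\lambda)}{\delta^2}\log^6(n+\lambda t)\qquad\text{and}\qquad t\ge\frac{C\log n}{\delta\lambda}.
\end{equation}
\begin{itemize}
\item[(i)] For every $\ell$ with $k_0<\ell\le k$,
\[
\E\,\dist\big(\vf_\ell(t),\ \spn\{\vu_{k_0+1}(t),\dots,\vu_k(t)\}\big)^2\le\frac{C\,d(1/\lambda)}{\delta^2n}.
\]
\item[(ii)] If $k_0=k-1$, so that $\lambda_k$ is simple, and if $1\le\lambda\Theta\le2$, then
\[
\E\min_\pm\|\vu_k(t)\pm\vf_k(t)\|^2\le\frac{C\,d(1/\lambda)}{\delta^2n},
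\qquad
\E\min_\pm\|\hat\phi_k\pm\phi_k\|_\pi^2\le\frac{C\,d(1/\lambda)}{\delta^2n}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Fix $\delta$, and take $n$ and $t$ as small as \eqref{cond} allows. By \eqref{hit}, the total time $nt$ spent walking is then $O(t_{\rm hit}\log^7n)$, whatever the value of $k$. On a two-dimensional torus with $k$ also fixed, $O(\log N\,(\log\log N)^6)$ walkers suffice. The mild upper limit on $t$ in \eqref{cond} cannot be dropped entirely, since eventually all walkers meet at one node and their labels coincide. Redrawing the labels restarts the process.
\end{remark}

\section{Analysis of the label dynamics and convergence to the heat kernel}\label{analysis}
In this section we fix a time $\tau>0$ and write
\[
d\triangleq d(\tau),\qquad h\triangleq\tau d/n .
\]
We show that a label concentrated on one walker spreads out on the time scale $h$. From this we deduce that rapidly varying labels die out, while slowly varying labels follow the heat equation.

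\subsection{Tokens and meetings}
We use a version of the usual duality between averaging and random walks \cite{AL}. Initially, walker $a$ holds token $a$. At time $0$ and after every jump, the tokens at each node are permuted uniformly at random among the walkers at that node. Let $Y^a(t)$ be the position of token $a$.

\begin{lemma}\label{token}
Given the entire process $X$, walker $b$ holds token $a$ at time $t$ with probability $[\M(0,t)]_{ba}$. Moreover $Y(0)=X(0)$, and given this initial state, $Y$ has the same law as $X$.
\end{lemma}
\begin{proof}
In configuration $x$ the mean of the random permutation matrix is $\mPi(x)$, which gives the first claim. Each walker always holds exactly one token, and the permutations do not change the positions of tokens. Hence, whatever the past, the tokens jump one at a time, and a token at $i$ jumps to $j$ at rate $Q_{ij}$.
\end{proof}

\begin{lemma}\label{occupation}
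Let $\omega:[0,\tau]\to\cN$ be a deterministic piecewise constant path. For a fixed set of $n'\ge n/2$ walkers, let $O_t$ be the average over $b$ in this set of $\int_0^t\ind{X^b(s)=\omega_s}\pi_{\omega_s}^{-1}ds$. Then
\[
\PP(O_t\le3t/4)\le e^{-t/(256h)}\qquad(0\le t\le\tau).
\]
\end{lemma}
\begin{proof}
Each integral has mean $t$. Since $p_u$ is positive semidefinite, $2p_u(i,j)\le p_u(i,i)+p_u(j,j)$. By \eqref{dfacts}, the second moment of each integral is therefore
\[
\int_0^t\!\!\int_0^tp_{|s-s'|}(\omega_s,\omega_{s'})\,ds'ds\le\int_0^t\!\!\int_0^tp_{|s-s'|}(\omega_s,\omega_s)\,ds'ds\le4t\tau d .
\]
Now apply Lemma~\ref{scalar}(i).
\end{proof}

\subsection{A Lyapunov function and the energy estimate}
Define the resolvent kernel $r(i,j)\triangleq\sum_k\phi_k(i)\phi_k(j)/(1+\lambda_k\tau)$. It is positive semidefinite, $|r|\le d$, and
\begin{equation}\label{resolvent}
\tau\sum_{i'}Q_{ii'}\,r(i',j)=r(i,j)-\ind{i=j}/\pi_j .
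\end{equation}
Let $\mb R(x)$ be the $n\times n$ matrix with entries $r(x^a,x^b)/n$.

\begin{proposition}\label{energy}
There is a universal constant $C_0\ge1$ such that the following hold.
\begin{itemize}
\item[(i)] For every walker $a$ and node $i$,
\[
\E\Big[\exp\Big(\frac1{C_0h}\int_0^\tau\|\M(0,t)\ve_a\|^2dt\Big)\ \Big|\ X^a(0)=i\Big]\le2 .
\]
\item[(ii)] There is a function $\psi\ge0$ on $\cN^n$, with $\PP(\psi(X(0))>u)\le2ne^{-un/(C_0d)}$ for all $u>0$, such that for all $x\in\cN^n$ and $\vw\in\R^n$,
\[
\E_x\|\M(0,\tau)\vw\|^2\le16\,\vw^\top\mb R(x)\vw+\big(16d/n+\psi(x)\big)\|\vw\|^2 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Write $\vw(t)=\M(0,t)\vw$, and define
\[
c_a(x)\triangleq\frac{\#\{b\ne a:x^b=x^a\}}{(n-1)\pi_{x^a}},\qquad G(t)\triangleq\sum_ac_a(X(t))\,w_a(t)^2 .
\]
Only walkers that have company contribute to $G(t)$. We first bound $\int G$, and then compare it with $\int\|\vw(t)\|^2$.

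\emph{Step 1: the Lyapunov function.} Let
\begin{align*}
V(x,\vw)&\triangleq\sum_{a\ne b}w_aw_b\,r(x^a,x^b)+d\|\vw\|^2\\
&=n\,\vw^\top\mb R(x)\vw+\sum_a\big(d-r(x^a,x^a)\big)w_a^2\ \ge\ 0 .
\end{align*}
In the second line, the first term depends only on the sum of the labels at each node. The second term cannot increase under averaging, by convexity. Hence $V(x,\mPi(x)\vw)\le V(x,\vw)$, and the drift of $V(X(t),\vw(t))$ is at most the drift computed with the labels frozen. We compute the latter from the first line and \eqref{resolvent}. Since walkers at the same node have equal labels, it is
\[
\frac2\tau\sum_{a\ne b}w_aw_b\Big(r(x^a,x^b)-\frac{\ind{x^a=x^b}}{\pi_{x^a}}\Big)\le\frac2\tau V-\frac{2(n-1)}\tau G .
\]
Thus $e^{-2t/\tau}V(X(t),\vw(t))+\frac{2(n-1)}{\tau}\int_0^te^{-2s/\tau}G(s)\,ds$ is a supermartingale, and
\begin{equation}\label{Gmean}
\E_x\int_0^\tau G(t)\,dt\le\frac{e^2\tau}{2(n-1)}V(x,\vw)\le\frac{8\tau}nV(x,\vw).
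\end{equation}
If $\vw$ is a probability vector, then so is $\vw(t)$ for all $t$, and $V(x,\vw)\le d$. Applying Lemma~\ref{scalar}(ii) to the Markov process $(X(t),\vw(t))$, we get in this case
\begin{equation}\label{Gexp}
\E_x\exp\Big(\frac1{16h}\int_0^\tau G(t)\,dt\Big)\le2 .
\end{equation}

\emph{Step 2: a walker meets the others at a steady rate.} Let
\[
S_a(X)\triangleq\sup_{0\le t\le\tau}\int_0^t\big(1-2c_a(X(s))\big)\,ds\ \ge\ 0 .
\]
Condition on the path of walker $a$. Then $\int_0^tc_a(X(s))\,ds$ is the quantity $O_t$ of Lemma~\ref{occupation} for the other $n-1$ walkers. If $S_a>u>0$, then $O_t<t/2$ for some $t\in(u,\tau]$. Put $s_q=(3/2)^qu$ and choose $q\ge0$ with $s_q\le t<s_{q+1}$. Since $O$ is non-decreasing, $O_{s_q}<3s_q/4$. Therefore, for $u\ge256h$,
\[
\PP\big(S_a>u\mid X^a(0)\big)\le\sum_{q\ge0}e^{-(3/2)^qu/(256h)}\le Ce^{-u/(256h)} .
\]
It follows that, for a universal constant $C$,
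\begin{equation}\label{Sexp}
\E\big[e^{S_a(X)/(Ch)}\mid X^a(0)\big]\le2 .
\end{equation}

\emph{Step 3: squared labels as killed tokens.} Whenever labels are averaged at a node, let each living token at that node survive with probability
\[
\frac{(\text{mean of the labels before averaging})^2}{\text{mean of their squares}}\ \in[0,1],
\]
where $0/0=1$ and the coins are independent. Dead tokens keep moving as before. Let $\zeta_a$ be the death time of token $a$. We claim that
\[
\sum_aw_a^2\,\PP\big(\zeta_a>t,\ \text{walker $b$ holds token $a$ at time $t$}\mid X\big)=w_b(t)^2 .
\]
This holds before the first averaging. At each averaging, the random permutation replaces the left side by the mean of the squared labels at the node, and the killing turns this into the square of the mean. The claim follows by induction.

If walker $b$ holds token $a$, then $c_b(X(t))=c_a(Y(t))$. Consequently,
\begin{align}
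\int_0^\tau\big(\|\vw(t)\|^2-2G(t)\big)dt&=\sum_aw_a^2\,\E\Big[\int_0^{\zeta_a\wedge\tau}\big(1-2c_a(Y(t))\big)dt\ \Big|\ X\Big]\notag\\
&\le\sum_aw_a^2\,\E[S_a(Y)\mid X].\label{pathwise}
\end{align}
The last bound holds however $\zeta_a$ depends on the walkers.

For (i), take $\vw=\ve_a$. By Lemma~\ref{token} and Jensen's inequality, \eqref{Sexp} remains true with $\E[S_a(Y)\mid X]$ in place of $S_a(X)$. Together with \eqref{Gexp}, \eqref{pathwise} and the convexity of the exponential, this proves (i).

For (ii), set $\psi(x)=\tau^{-1}\max_a\E_xS_a(X)$. Its tail bound follows from \eqref{Sexp}, Jensen's inequality and a union bound. Since $\|\vw(t)\|$ is non-increasing, \eqref{pathwise} and \eqref{Gmean} give
\[
\E_x\|\vw(\tau)\|^2\le\frac{16}nV(x,\vw)+\psi(x)\|\vw\|^2 .
\]
Finally, $V(x,\vw)\le n\,\vw^\top\mb R(x)\vw+d\|\vw\|^2$.
\end{proof}

\subsection{The slow modes}
For $m\le N$, put $\vphi(i)=(\phi_1(i),\dots,\phi_m(i))^\top$ and $\mLam=\diag(\lambda_1,\dots,\lambda_m)$. Let $\mPhi(x)$ be the $n\times m$ matrix with rows $n^{-1/2}\vphi(x^a)^\top$. Define
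\[
\mZ(t)\triangleq e^{-(\tau-t)\mLam}\mPhi(X(t))^\top\M(0,t)-e^{-\tau\mLam}\mPhi(X(0))^\top,\qquad0\le t\le\tau .
\]
Since $\mPhi(x)^\top\mPi(x)=\mPhi(x)^\top$, averaging has no effect on $\mZ$. Thus $\mZ(0)=\mb 0$, and when walker $a$ moves from $i$ to $j$ at time $t$, the jump of $\mZ$ is
\begin{equation}\label{jump}
n^{-1/2}e^{-(\tau-t)\mLam}\big(\vphi(j)-\vphi(i)\big)\,\ve_a^\top\M(0,t-).
\end{equation}
Summing these jumps against their rates gives $-\mLam e^{-(\tau-t)\mLam}\mPhi^\top\M$, which cancels the derivative of $\mZ$ between jumps. So $\mZ$ is a martingale. Its fluctuations are governed by
\[
\mGam(i)\triangleq\sum_{j\ne i}Q_{ij}\big(\vphi(j)-\vphi(i)\big)\big(\vphi(j)-\vphi(i)\big)^\top,\qquad\text{which satisfies}\quad\sum_i\pi_i\mGam(i)=2\mLam .
\]

\begin{lemma}\label{residual}
For every $\ell\le N$ and $\tau>0$,
\[
\E\|\M(0,\tau)\vf_\ell(0)-e^{-\lambda_\ell\tau}\vf_\ell(\tau)\|^2=\E\|\M(0,\tau)^\top\vf_\ell(\tau)-e^{-\lambda_\ell\tau}\vf_\ell(0)\|^2\le\frac{C\lambda_\ell\tau\,d(\tau)}n .
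\]
\end{lemma}
\begin{proof}
The equality follows from \eqref{reverse}. Take $m\ge\ell$, so that the second vector is row $\ell$ of $\mZ(\tau)$. By \eqref{jump} and then \eqref{reverse}, its mean square is at most
\[
\frac1n\sum_a\int_0^\tau\E\big[\Gamma_{\ell\ell}(X^a(t))\,\|\M(0,t)^\top\ve_a\|^2\big]dt
=\E\Big[\Gamma_{\ell\ell}(X^1(0))\int_0^\tau\|\M(0,t)\ve_1\|^2dt\Big].
\]
By Proposition~\ref{energy}(i), this is at most $2\lambda_\ell C_0h$.
\end{proof}

Summing this bound over $\ell$ would lose a factor $m$. The next result treats all slow modes together and loses only logarithms.

\begin{proposition}[Proof in Appendix~\ref{slowproof}]\label{slow}
Let $m=\#\{k:\lambda_k\tau\le256\}$ and $L\ge\max\{1,\log n\}$, and suppose that $d\le n$. Then $\|\mZ(\tau)\|\le C\sqrt{dL^3/n}$ with probability at least $1-Ce^{-2L}$.
\end{proposition}

\subsection{Convergence to the heat kernel}
We can now combine the estimates for the slow and the fast modes.

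\begin{proof}[Proof of Theorem~\ref{heat}]
Put $L=\log(n/\eta)$, $J=\lceil3L\rceil$ and $\tau=T/J$, and let $m$ be as in Proposition~\ref{slow}. With the constant of the theorem chosen large, the hypothesis makes $n/(L^6d(T))$ and $n$ as large as we wish. In particular $L\ge1$, $d\le Jd(T)\le4Ld(T)$ and $m\le257d<n$. Let $\xi=C_1\sqrt{dL^3/n}$, where $C_1$ is a large universal constant. We may assume $\xi\le1/2$.

Let $\mb R_>(x)$ be the contribution of the indices $k>m$ to $\mb R(x)$. Call a configuration $x$ \emph{good} if
\[
\|\mPhi(x)^\top\mPhi(x)-\eye\|\le\xi,\qquad\|\mb R_>(x)\|\le\tfrac1{128},\qquad16d/n+\psi(x)\le\tfrac18 .
\]
A stationary configuration is good with probability at least $1-Ce^{-2L}$. For the first condition, apply Lemma~\ref{matrix}(i) to the vectors $\vphi(X^a)$, whose squared norms are at most $257d$. For the second, apply it with $u=1$ to the vectors $16\big(\phi_k(X^a)/\sqrt{1+\lambda_k\tau}\big)_{k>m}$. These have squared norm at most $256d$, second moment matrix $\preceq\eye$, and Gram matrix $256\,n\,\mb R_>$. The third condition is covered by Proposition~\ref{energy}(ii). The same proposition shows that
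\begin{equation}\label{contract}
\E_x\|\M(0,\tau)\vw\|^2\le\tfrac14\|\vw\|^2\qquad\text{if $x$ is good and }\mPhi(x)^\top\vw=\mb 0 ,
\end{equation}
because then $\vw^\top\mb R\vw=\vw^\top\mb R_>\vw$.

For each $x$, fix a polar decomposition $\mPhi(x)=\mF(x)(\mPhi(x)^\top\mPhi(x))^{1/2}$, where $\mF(x)$ has $m$ orthonormal columns. For good $x$, the matrices $\mF(x)$ and $\mPhi(x)$ have the same range and $\|\mF(x)-\mPhi(x)\|\le\xi$. Write
\[
\M_q=\M((q-1)\tau,q\tau),\qquad\mF_q=\mF(X(q\tau)),\qquad\mb E_q=\eye-\mF_q\mF_q^\top,
\]
and define $\mB_0=\mb E_0$ and $\mB_q=\mb E_q\M_q\mB_{q-1}$. Let $\mathcal G$ be the event that $X(0),X(\tau),\dots,X(J\tau)$ are all good. Applying \eqref{contract} and the Markov property to each column at each step gives
\[
\E\big[\|\mB_J\|_F^2\,1_{\mathcal G}\big]\le n4^{-J}\le ne^{-4L}.
\]
We also apply Proposition~\ref{slow}, and its time reversal by \eqref{reverse}, to each of the $J$ intervals. Outside an event of probability $CLe^{-2L}\le\eta$, we find that $\mathcal G$ holds, that $\|\mB_J\|\le n^{-1/2}$, and that for $1\le q\le J$,
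\begin{equation}\label{intertwine}
\|\mF_q^\top\M_q-e^{-\tau\mLam}\mF_{q-1}^\top\|\le3\xi,\qquad\|\M_q\mF_{q-1}-\mF_qe^{-\tau\mLam}\|\le3\xi .
\end{equation}
Since $\mF_{q-1}^\top\mB_{q-1}=\mb 0$ and $\|\mB_{q-1}\|\le1$, the first inequality gives $\|\M_q\mB_{q-1}-\mB_q\|\le3\xi$. Telescoping this bound and the second inequality in \eqref{intertwine}, we obtain
\[
\|\M(0,T)\mb E_0-\mB_J\|\le3J\xi,\qquad\|\M(0,T)\mF_0-\mF_Je^{-T\mLam}\|\le3J\xi .
\]
As $\eye=\mb E_0+\mF_0\mF_0^\top$, it follows that
\begin{equation}\label{block}
\big\|\M(0,T)-\mF(X(T))\,e^{-T\mLam}\,\mF(X(0))^\top\big\|\le6J\xi+n^{-1/2}\le CL^3\sqrt{d(T)/n}.
\end{equation}
For $k>m$ we have $e^{-\lambda_kT}\le e^{-256J}\le1/n$, so Weyl's inequality gives the claim about singular values. Replacing $\mF$ by $\mPhi$ in \eqref{block} costs at most $3\xi$. Finally, by \eqref{dfacts} and Cauchy--Schwarz, the indices $k>m$ contribute at most $e^{-256(J-1)}d/n$ to each entry of $\mb H(T)$, and hence at most $d/n$ to its norm. This proves the theorem.
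\end{proof}

\section{From the heat kernel to the eigenvectors}\label{toeig}
By \eqref{block}, the labels undergo a perturbed subspace iteration in a moving basis. The perturbation is larger than the initial overlap $n^{-1/2}$ between a random label vector and an eigenvector, so the usual hypothesis of the noisy power method \cite{HP} is not available. However, the perturbation is linear and independent of the initial labels. This allows a classical invariant cone argument.

\begin{lemma}[Proof in Appendix~\ref{coneproof}]\label{cone}
Let $1\le k<n$ and $\alpha>\beta\ge0$. Let $\boldsymbol\Sigma$ be an $n\times n$ diagonal matrix whose first $k$ diagonal entries are at least $\alpha$ and whose others lie in $[0,\beta]$. Let $\mA_1,\dots,\mA_I$ be deterministic matrices with $\|\mA_q-\boldsymbol\Sigma\|\le\varepsilon\le(\alpha-\beta)/8$. Put $\alpha'=\alpha-2\varepsilon$ and $\beta'=\beta+2\varepsilon$, and let $q_0\le I$ satisfy $(\beta'/\alpha')^{q_0}\le n^{-5}/15$.

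Let $\mW$ be an $n\times k$ standard Gaussian matrix, let $\cS_q$ be the range of $\mA_q\cdots\mA_1\mW$, and let $\mP$ be the orthogonal projection onto $\cS_I$. With probability at least $1-2/n$, for all $q_0\le q\le I$ and $\vy\in\cS_q$,
\begin{equation}\label{conebounds}
\|(\eye-\mP)\mA_I\cdots\mA_{q+1}\|\le\sqrt2\,(\beta')^{I-q},\qquad
\|\mA_I\cdots\mA_{q+1}\vy\|\ge\frac{(\alpha')^{I-q}}{\sqrt2}\|\vy\| .
\end{equation}
\end{lemma}

We use Theorem~\ref{heat} only to check the hypotheses of this lemma. The size of the error comes from Lemma~\ref{residual}, which is why it has no logarithm.

\begin{proof}[Proof of Theorem~\ref{eig}]
Write $d_*=d(1/\lambda)$ and $\kappa=d_*/(\delta^2n)$.

(i) Let $I=\lfloor\lambda t\rfloor$ and $T=t/I\in[1/\lambda,2/\lambda]$, so that $d(T)\le d_*$. In this proof put $\M_q=\M((q-1)T,qT)$. Apply \eqref{block} to these $I$ intervals with $\eta=1/(nI)$. The number $m$ and the map $\mF$ are the same for all of them, and $k\le m<n$. Complete each $\mF(X(qT))$ to an orthonormal basis of $\R^n$, by a rule depending only on $X(qT)$. With probability at least $1-1/n$, every $\M_q$, written in these bases, is within $\varepsilon$ of
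\[
\boldsymbol\Sigma=\diag(e^{-\lambda_1T},\dots,e^{-\lambda_mT},0,\dots,0).
\]
Here $\varepsilon/\delta$ is as small a constant as we wish, by \eqref{cond}. Given $X$, the initial labels are still standard Gaussian in the new basis.

Fix $\ell$ and put $\rho=e^{-\lambda_\ell T}\ge e^{-2}$. Conditionally on $X$, we apply Lemma~\ref{cone} twice, with $q_0=\lfloor I/2\rfloor$.
\begin{itemize}
\item For all $k$ columns, take $\alpha=e^{-\lambda_kT}$ and $\beta=e^{-\delta}\alpha$. Then $\beta'\le e^{-\delta/2}\rho$.
\item For the first $k_0$ columns, take $\beta=e^{-\lambda_{k_0+1}T}$ and $\alpha=e^\delta\beta$. Then $\alpha'\ge e^{\delta/2}\rho$.
\end{itemize}
In both cases $\beta'/\alpha'\le e^{-\delta/2}$, so the condition on $q_0$ follows from the lower bound on $t$. The total probability of failure is at most $5/n$. Since $\|\vf_\ell(t)\|^2\le2d_*$ by \eqref{dfacts}, failure contributes at most $10d_*/n$ to the expectation. We now work on the complementary event.

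Let $\mP$ and $\mP_0$ be the projections onto the spans of the first $k$ and the first $k_0$ columns at time $t$. Abbreviate $\vf^q=\vf_\ell(qT)$. The squared distance to be bounded is $\|(\eye-\mP)\vf^I\|^2+\|\mP_0\vf^I\|^2$. Define
\[
\vr_q=\M_q\vf^{q-1}-\rho\vf^q,\qquad\vr'_q=\M_q^\top\vf^q-\rho\vf^{q-1}.
\]
Iterating the first relation gives
\[
\vf^I=\rho^{-(I-q_0)}\M(q_0T,t)\vf^{q_0}-\sum_{q=q_0+1}^I\rho^{-(I-q+1)}\M_I\cdots\M_{q+1}\vr_q ,
\]
to which we apply $\eye-\mP$ and the first bound in \eqref{conebounds}.

Next let $\vy_I$ be a unit vector in the range of $\mP_0$. Choose $\vy_q$ in the span of the first $k_0$ columns at time $qT$, with $\vy_q=\M_q\vy_{q-1}$. The second bound in \eqref{conebounds} gives $\|\vy_q\|\le\sqrt2\,(e^{\delta/2}\rho)^{-(I-q)}$ for $q\ge q_0$, and the definition of $\vr_q'$ gives
\[
\vy_I^\top\vf^I=\rho^{I-q_0}\vy_{q_0}^\top\vf^{q_0}+\sum_{q=q_0+1}^I\rho^{I-q}\vy_{q-1}^\top\vr'_q .
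\]
Together, the two displays yield
\[
\|(\eye-\mP)\vf^I\|+\|\mP_0\vf^I\|\le Ce^{-\delta I/4}\|\vf^{q_0}\|+C\sum_{q=q_0+1}^Ie^{-\delta(I-q)/2}\big(\|\vr_q\|+\|\vr'_q\|\big).
\]
We have $\E\|\vf^{q_0}\|^2=1$ and $e^{-\delta I/4}\le1/n$. Lemma~\ref{residual} bounds the mean square of each residual by $Cd_*/n$. By Minkowski's inequality the right side has mean square at most $C\kappa$, which proves (i).

(ii) We drop the index $k$. After enlarging $C$ in \eqref{cond}, part (i) applies at every time $s\in[t,t+\Theta]$. Let $\chi_s\in\{\pm1\}$ minimize $e_s=\|\chi_s\vu(s)-\vf(s)\|$. Then
\[
e_s\le2\dist(\vf(s),\spn\{\vu(s)\})+\big|\|\vf(s)\|-1\big| .
\]
Also $\E(\|\vf(s)\|-1)^2\le\operatorname{Var}\|\vf(s)\|^2\le2d_*/n$. Hence $\E e_s^2\le C\kappa$, which is the first claim.

For the second claim we check that the sign persists. Suppose $\vu(t)\ne\mb 0$. Then $\M(t,s)\vu(t)$ is a positive multiple of column $k$ at time $s$, plus a combination of earlier columns. Therefore $\vu(s)^\top\M(t,s)\vu(t)\ge0$. On the other hand, with $\vr'=\M(t,s)^\top\vf(s)-e^{-\lambda(s-t)}\vf(t)$,
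\[
\big|\chi_s\,\vu(s)^\top\M(t,s)\vu(t)-e^{-\lambda(s-t)}\chi_t\big|\le e_s+e_t+\|\vr'\| .
\]
So $\chi_s=\chi_t$ whenever the right side is below $e^{-2}$. Lemma~\ref{residual} and the monotonicity of $u\,d(u)$ give $\E\|\vr'\|^2\le Cd_*/n$. If instead $\vu(t)=\mb 0$, then $e_t+|\|\vf(t)\|-1|\ge1$. Markov's inequality now gives $\PP(\chi_s\ne\chi_t)\le C\kappa$, and so
\begin{equation}\label{samesign}
\E\|\vu(s)-\chi_t\vf(s)\|^2\le C\kappa\qquad(t\le s\le t+\Theta).
\end{equation}
Call node $i$ well visited if the denominator of $\hat\phi(i)$ exceeds $\frac34n\Theta\pi_i$. Apply Lemma~\ref{occupation} with $\tau=\Theta$ and a constant path. It shows that a given node fails to be well visited with probability at most $e^{-n/(256d_*)}\le n^{-2}$. Since $|\hat\phi|\le\sqrt n$, such nodes contribute at most $4/n$ to $\E\|\hat\phi-\chi_t\phi\|_\pi^2$. By Jensen's inequality, the well visited nodes contribute at most
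\[
\frac4{3\Theta}\int_t^{t+\Theta}\E\|\vu(s)-\chi_t\vf(s)\|^2ds .
\]
By \eqref{samesign} this is at most $C\kappa$, which finishes the proof.
\end{proof}

\section{Lower bounds on the number of walkers}\label{lowersec}
It is natural to ask whether a more elaborate exchange of information would need fewer walkers. A \emph{contact estimator} at time $t$ is a unit vector $\vz\in\R^n$ that is a function of the following data: the kernel $\mQ$, the positions $X(0)$, the record of which walkers share a node at each time in $[0,t]$, and independent randomness. Memory and computation are unrestricted. The vector $\vu_k(t)$ is an example, if we replace it by a fixed unit vector when it vanishes.

\begin{theorem}\label{lower}
Assume (A1), and let $\mQ$ generate the rate one simple random walk on a connected regular graph. Let $2\le k\le N$, $\lambda=\lambda_k$ and $K=\max_i|\phi_k(i)|$. Every contact estimator $\vz$ at time $t$ satisfies the following.
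\begin{itemize}
\item[(i)] If the graph is vertex-transitive, then for all $1\le u\le\lambda t$,
\[
\E\big(\vz^\top\vf_k(t)\big)^2\le K^2\Big(\frac1n+e^{-2u}+\frac{30\,un}{d(1/\lambda)}\Big)^{1/2}.
\]
\item[(ii)] If $\lambda\le1$, $16K^2\le n\le N/16$ and $t\ge N/(16n)$, then
\[
\E\min_\pm\|\vz\pm\vf_k(t)\|^2\ge\frac c{K^2}\min\Big\{1,\frac{\lambda N}n\Big\}.
\]
\end{itemize}
\end{theorem}

Suppose that $K$ stays bounded. This holds for the real Fourier basis of a torus, and for eigenvalues of bounded multiplicity on vertex-transitive graphs. If $\lambda t\to\infty$ and $1\ll n\ll d(1/\lambda)$, part (i) says that every contact estimator is asymptotically orthogonal to $\vf_k(t)$. For fixed $\delta$, the threshold in Theorem~\ref{eig} is thus optimal on these graphs up to its logarithmic factor. On tori of dimension at least three we have $t_{\rm hit}=O(N)$ \cite{AF}, and so $d(1/\lambda)=O(\lambda N)$ by \eqref{hit}. There, within its range of $n$, part (ii) shows that the error rate $d(1/\lambda)/n$ cannot be improved.

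\begin{proof}
Call a walker \emph{lonely} if it meets no other walker during $[t-s,t]$, where $s$ is chosen below. Write $\phi=\phi_k$ and $\vf=\vf_k(t)$, and note that $K\ge1$.

(i) Take $s=u/\lambda$. Let $\zeta$ be the first meeting time of two stationary walkers. By the strong Markov property and transitivity,
\begin{align*}
1&=\E\int_0^\infty\frac2se^{-2v/s}N\ind{X^1(v)=X^2(v)}\,dv\\
&=\E[e^{-2\zeta/s}]\int_0^\infty\frac2se^{-2v/s}p_{2v}(i,i)\,dv=\E[e^{-2\zeta/s}]\,d(s).
\end{align*}
Since $d(s)\ge d(1/\lambda)/u$, a given walker fails to be lonely with probability at most $\bar p=e^2un/d(1/\lambda)$.

Let $\mathcal O$ be the $\sigma$-field of the data. Fix $a\ne b$, put $F=\phi(X^a(t))\phi(X^b(t))$, and let $g$ be the sign of $\E[F\mid\mathcal O]$. Let $g'$ be the same function of the data, evaluated after deleting the meetings of $a$ and of $b$ during $[t-s,t]$. It is a function of the other walkers, the past up to time $t-s$, and the independent randomness. Hence $\E[g'F]\le e^{-2\lambda s}$. Moreover, $g'=g$ when $a$ and $b$ are both lonely. Therefore
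\[
\E\big|\E[F\mid\mathcal O]\big|=\E[gF]\le e^{-2u}+4K^2\bar p .
\]
Using $|F|\le K^2$, and bounding the diagonal entries trivially, we get
\[
\E\big\|\E[\vf\vf^\top\mid\mathcal O]\big\|_F^2\le K^4\big(1/n+e^{-2u}+4\bar p\big).
\]
The claim follows because $\E(\vz^\top\vf)^2\le\E\|\E[\vf\vf^\top\mid\mathcal O]\|_F$.

(ii) Take $s=N/(16n)\ge1$, and let $\mathcal E$ be the expectation to be bounded. Fix a walker $a$, and let $\nu$ be its number of jumps in $[t-s,t]$. Resample its path in this interval, keeping $X^a(t-s)$ and $\nu$. The new system has the same law as the old one. Let $\Delta_a$ be the resulting change in $\phi(X^a(t))$, and let $\mathcal A_a$ be the event that $a$ is lonely in both systems.

The event $s/2\le\nu\le2s$ has probability at least $c$, and on it
\[
\E[\Delta_a^2\mid\nu]=2\big(1-(1-\lambda)^{2\nu}\big)\ge2(1-e^{-\lambda s}).
\]
Another walker can first meet a given path with $\nu\le2s$ jumps at the start of the interval, at a jump of that path, or at one of its own jumps. The total probability is at most $(1+\nu+s)/N\le4s/N$. Given the two paths of $a$, the event $\mathcal A_a$ thus has probability at least $1-8ns/N=1/2$. Hence
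\begin{equation}\label{resample}
\E[\Delta_a^2\,1_{\mathcal A_a}]\ge c\min\{1,\lambda N/n\}.
\end{equation}
Let $\mathcal B=\{|\vz^\top\vf|\le1/2\}$. On $\mathcal B$ we have $\min_\pm\|\vz\pm\vf\|\ge1/2$, so $\PP(\mathcal B)\le4\mathcal E$. On $\mathcal A_a$ the two systems produce the same $\vz$, and $\vz^\top\vf$ changes by at most $2K/\sqrt n\le1/2$. So on $\mathcal A_a\setminus\mathcal B$ they also have the same optimal sign. There, $\Delta_a^2/n$ is at most twice the sum of their squared errors in coordinate $a$. Summing over $a$ gives
\[
\frac1n\sum_a\E[\Delta_a^2\,1_{\mathcal A_a}]\le4\mathcal E+4K^2\PP(\mathcal B)\le20K^2\mathcal E .
\]
Comparison with \eqref{resample} proves (ii).
\end{proof}

\section{Concluding remarks}\label{conclusion}
We have shown that the meetings of independent stationary walkers carry the low spectrum of a reversible chain, and that averaging extracts it. Any eigenvector or eigenspace with a relative gap can be reached, and the effective dimension at its eigenvalue controls the number of walkers. For fixed gap and bounded eigenvectors on vertex-transitive graphs, no other use of the meetings does better, apart from logarithmic factors. We have not tried to optimize the exponent $6$ in \eqref{cond}, and we make no claim that the dependence on $\delta$ is optimal. The lower bounds do not cover walkers that read node identities or change their motion. Our proofs also use a fixed reversible kernel, so directed and time varying graphs remain to be treated.

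\appendix
\section{Appendix for Sections \ref{analysis} and \ref{toeig}}
\subsection{Proof of Proposition~\ref{slow}}\label{slowproof}
By \eqref{dfacts}, $\|\vphi(i)\|^2\le257d$ and $m\le257n$. The jumps \eqref{jump} therefore have norm at most $R=2\sqrt{257d/n}$. Let $\gamma=\tr\mGam$. Expanding the squares gives $\gamma=\mQ(\|\vphi\|^2)+2\sum_{k\le m}\lambda_k\phi_k^2$. By Dynkin's formula, the mean of $\int_0^\tau\gamma(X^a(t))\,dt$ is at most $Cd$ from every starting node. Lemma~\ref{scalar}(ii) then gives
\begin{equation}\label{gammaexp}
\E\exp\Big(\frac1{Cd}\int_0^\tau\gamma(X^a(t))\,dt\Big)\le2 .
\end{equation}
We bound the two quadratic variations $\mb V_1$ and $\mb V_2$ that appear in Lemma~\ref{freedman}.

\emph{The $n\times n$ variation.} By \eqref{jump},
\[
\mb V_1\preceq\frac1n\int_0^\tau\M(0,t)^\top\diag\big(\gamma(X^a(t))\big)_{a\le n}\,\M(0,t)\,dt .
\]
The matrix on the right is symmetric with non-negative entries, so its norm is at most its largest row sum. Since $\M$ is doubly stochastic, Lemma~\ref{token} identifies the sum of row $b$ as
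\[
\frac1n\int_0^\tau\sum_a[\M(0,t)]_{ab}\,\gamma(X^a(t))\,dt=\frac1n\,\E\Big[\int_0^\tau\gamma(Y^b(t))\,dt\ \Big|\ X\Big].
\]
By \eqref{gammaexp}, Jensen's inequality and a union bound over $b$, we have $\|\mb V_1\|\le CdL/n$ with probability at least $1-2e^{-2L}$.

\emph{The $m\times m$ variation.} With $\mGam_t(i)=e^{-(\tau-t)\mLam}\mGam(i)e^{-(\tau-t)\mLam}$,
\[
\mb V_2=\frac1n\sum_a\int_0^\tau\|\M(0,t)^\top\ve_a\|^2\,\mGam_t(X^a(t))\,dt .
\]
Let $\vartheta(t)=\min\{1,3C_0hL/t\}$. The function $t\mapsto\|\M(0,t)\ve_a\|^2$ is non-increasing and at most $1$. Proposition~\ref{energy}(i) and \eqref{reverse} therefore give, for each fixed $t\le\tau$,
\[
\PP\big(\|\M(0,t)^\top\ve_a\|^2>\vartheta(t)\ \big|\ X^a(t)\big)\le2e^{-3L}.
\]
The pairs $(a,t)$ for which this event occurs contribute to $\mb V_2$ a positive semidefinite matrix of expected trace at most $Cde^{-3L}$. Its norm exceeds $d/n$ with probability at most $Ce^{-2L}$. The rest of $\mb V_2$ is $\preceq\sum_a\mb G_a$, where
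\[
\mb G_a=\frac1n\int_0^\tau\vartheta(t)\,\mGam_t(X^a(t))\,dt .
\]
These matrices are independent and positive semidefinite. Since $\sum_i\pi_i\mGam_t(i)\preceq2\mLam$ and $3C_0hL\ge\tau/n$,
\[
\Big\|\E\sum_a\mb G_a\Big\|\le\frac{512}\tau\int_0^\tau\vartheta(t)\,dt\le\frac{ChL}\tau(1+\log n)\le\frac{CdL^2}n .
\]
By \eqref{gammaexp}, all $\mb G_a$ have norm at most $CdL/n$, except with probability $2e^{-2L}$. Replace by zero any $\mb G_a$ that exceeds this bound, and apply Lemma~\ref{matrix}(ii) with $u=3L$. We conclude that $\|\mb V_2\|\le CdL^2/n$ with probability at least $1-Ce^{-2L}$.

Finally, apply Lemma~\ref{freedman} with $v=CdL^2/n$, $\theta=1/(R\sqrt L)$ and $u=3L$. Then $\theta v+u/\theta\le C\sqrt{dL^3/n}$ and $(m+n)e^{-u}\le Ce^{-2L}$. \qed

\subsection{Proof of Lemma~\ref{cone}}\label{coneproof}
Split $\vy=(\vy_+,\vy_-)$ into its first $k$ and last $n-k$ coordinates. For $s\in\{1/2,1\}$, let $\cK_s=\{\vy:\|\vy_-\|\le s\|\vy_+\|\}$. If $\vy\in\cK_s$, then
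\[
\|(\mA_q\vy)_+\|\ge\alpha'\|\vy_+\|,\qquad\|(\mA_q\vy)_-\|\le(s\beta+2\varepsilon)\|\vy_+\|\le s\alpha'\|\vy_+\| .
\]
So each $\mA_q$ maps a $k$-dimensional subspace $\cS\subset\cK_s$ onto a $k$-dimensional subspace of $\cK_s$. Such a subspace is the graph of a linear map of norm at most $1$, so every $\vy$ orthogonal to it has $\|\vy_+\|\le\|\vy_-\|$. The matrix $\mA_q^\top$ maps $(\mA_q\cS)^\perp$ into $\cS^\perp$, and on $(\mA_q\cS)^\perp$ it satisfies $\|(\mA_q^\top\vy)_-\|\le\beta'\|\vy_-\|$. Iterating these bounds proves both inequalities in \eqref{conebounds} along the successive images of any $k$-dimensional subspace of $\cK_1$. It remains to show that $\cS_{q_0}$ is such a subspace.

Let $\mB=\mA_{q_0}\cdots\mA_1$. Let $\mP'$ be the projection onto $\mB(\R^k\times\{\mb 0\})$, which is a subspace of $\cK_{1/2}$. By the previous paragraph, $\|(\eye-\mP')\mB\|\le\sqrt2(\beta')^{q_0}$, while $\mP'\mB$ has rank $k$ and $\sigma_k(\mP'\mB)\ge(\alpha')^{q_0}$. Let $\mW'$ be the $k\times k$ matrix of inner products of an orthonormal basis of the row space of $\mP'\mB$ with the columns of $\mW$. It is standard Gaussian, and $\|\mP'\mB\mW\vz\|\ge(\alpha')^{q_0}\|\mW'\vz\|$ for all $\vz\in\R^k$.

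The distance from a column of $\mW'$ to the span of the others is distributed as the absolute value of a standard Gaussian. Moreover, $\sigma_k(\mW')$ is at least $k^{-1/2}$ times the least of these distances. Hence $\PP(\sigma_k(\mW')\le n^{-3})\le k^{3/2}n^{-3}\le1/n$. Also $\PP(\|\mW\|\ge n^2)\le1/n$ by Markov's inequality. Outside these two events, every $\vy=\mB\mW\vz$ with $\vz\ne\mb 0$ has $\mP'\vy\ne\mb 0$ and
\[
\|(\eye-\mP')\vy\|\le\sqrt2\,n^5(\beta'/\alpha')^{q_0}\|\mP'\vy\|\le\|\mP'\vy\|/10 .
\]
Since $\mP'\vy\in\cK_{1/2}$, we get $\|\vy_+\|-\|\vy_-\|\ge(5^{-1/2}-1/5)\|\mP'\vy\|>0$. Thus $\cS_{q_0}$ is a $k$-dimensional subspace of $\cK_1$. \qed

\section{Concentration inequalities}
The results in this appendix are known. We state them in the forms used above.

\begin{lemma}\label{scalar}
\begin{itemize}
\item[(i)] The average of $n'$ independent non-negative random variables, each with mean $\mu$ and second moment at most $v$, is at most $\mu-u$ with probability at most $e^{-n'u^2/(2v)}$, for every $u\ge0$.
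\item[(ii)] (Khas'minskii's lemma.) Let $F\ge0$ be a function of the state of a time-homogeneous Markov process. If $\E\int_0^\tau F\,dt\le A$ from every initial state, then $\E\exp\big(\frac1{2A}\int_0^\tau F\,dt\big)\le2$ from every initial state.
\end{itemize}
\end{lemma}
Part (i) is Chernoff's method with $e^{-y}\le1-y+y^2/2$ for $y\ge0$. For (ii), the Markov property gives $\E(\int_0^\tau F\,dt)^q\le q!\,A^q$ for every integer $q\ge1$.

\begin{lemma}\label{matrix}
Let $u\ge0$.
\begin{itemize}
\item[(i)] \cite[Lemma 1]{Oliveira} Let $\vy_1,\dots,\vy_n$ be i.i.d.\ vectors of any dimension, with $\|\vy_1\|^2\le A$ and $\|\E\vy_1\vy_1^\top\|\le1$. Then
\[
\PP\Big(\Big\|\frac1n\sum_a\vy_a\vy_a^\top-\E\vy_1\vy_1^\top\Big\|\ge u\Big)\le4n^2\exp\Big(-\frac{nu^2}{16A+8Au}\Big).
\]
\item[(ii)] (A consequence of \cite[Theorem 1.1]{Tropp}.) Let $\mb G_a$ be independent positive semidefinite $m\times m$ matrices of norm at most $R$, and let $\mu=\|\E\sum_a\mb G_a\|$. Then $\PP(\|\sum_a\mb G_a\|\ge2\mu+Ru)\le me^{-u}$.
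\end{itemize}
\end{lemma}

The last result is a matrix Freedman inequality \cite{TroppF} in continuous time; see also \cite{BGM}. We include a short proof.

\begin{lemma}\label{freedman}
Let $\mZ(t)$ be an $m\times n$ martingale, started at $\mb 0$, which is the compensated sum of finitely many types of jumps. Jumps of type $e$ have a bounded predictable rate $q_e(t)$ and a predictable value $\mb J_e(t)$ with $\|\mb J_e(t)\|\le R$. Put
\[
\mb V_1=\int_0^\tau\sum_eq_e\mb J_e^\top\mb J_e\,dt,\qquad\mb V_2=\int_0^\tau\sum_eq_e\mb J_e\mb J_e^\top dt .
\]
Then, for $0<\theta\le1/R$ and $u,v>0$,
\[
\PP\big(\|\mZ(\tau)\|\ge\theta v+u/\theta,\ \|\mb V_1\|\le v,\ \|\mb V_2\|\le v\big)\le(m+n)e^{-u}.
\]
\end{lemma}
\begin{proof}
For a matrix $\mA$, write $\tilde\mA=\left[\begin{smallmatrix}\mb 0&\mA\\\mA^\top&\mb 0\end{smallmatrix}\right]$. Set
\[
\mb S(t)=\theta\tilde\mZ(t)-\theta^2\int_0^t\sum_eq_e\tilde{\mb J}_e^2\,ds .
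\]
Between jumps, $\tr e^{\mb S}$ has derivative $-\sum_eq_e\tr[e^{\mb S}(\theta\tilde{\mb J}_e+\theta^2\tilde{\mb J}_e^2)]$. By the Golden--Thompson inequality and $e^y\le1+y+y^2$ for $|y|\le1$, a jump of type $e$ increases $\tr e^{\mb S}$ by at most $\tr[e^{\mb S}(\theta\tilde{\mb J}_e+\theta^2\tilde{\mb J}_e^2)]$. Hence $\tr e^{\mb S}$ is a supermartingale started at $m+n$. On the event in the statement, the largest eigenvalue of $\mb S(\tau)$ is at least $\theta\|\mZ(\tau)\|-\theta^2v\ge u$. Markov's inequality gives the result.
\end{proof}

\end{document}
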